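# Saddle Point Seeking from Values of the Lagrangian, with or without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct an extremum seeking feedback for single-integrator systems and convex programs in which every primal and dual loop measures only the value of the Lagrangian, or of the terms that contain its own variable. The cost and the constraints are arbitrary real-valued convex functions. We assume that a saddle point exists or that the solution set is non-empty and bounded. For an infeasible program, a solution means a best point among those of least constraint violation. With small constant gains and Diophantine dither frequencies, all trajectories approach a small neighborhood of the solution set exponentially, and the saddle point of least norm, if there is one, is globally practically stable. With vanishing gains that do not depend on the problem, the convergence is exact. We also show that mere solvability is not enough for any feedback whose trajectories depend continuously on the data.

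## 1. INTRODUCTION

In extremum seeking, a system is driven to an optimum by probing the cost instead of differentiating it (see Krstić and Ariyur [2003], Dürr et al. [2013a]). Unknown constraints can be treated in the same way through the Lagrangian. However, a user who does not know the constraints usually cannot tell whether Lagrange multipliers exist.

Take, for instance, two agents that have to form a radio link between two base stations. If the ranges are generous, multipliers exist. If they are just sufficient, the problem has a solution but may have no multipliers. If they are slightly too short, it is infeasible. One would like a single feedback to behave sensibly in all three cases.

We study the problem

$$\inf_x f(x)\quad\text{s.t. } g_i(x)\le 0,\ i=1,\dots,m, \tag{1}$$

with $x\in\mathbb R^n$, $n,m\ge1$, and the Lagrangian

$$L(x,\lambda)=f(x)+\sum_{i=1}^m\lambda_ig_i(x). \tag{2}$$

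Dürr, Zeng and Ebenbauer [2013b, Theorems 3 and 4] gave a feedback for which they establish semi-global practical stability of the saddle points of $L$. They require $C^2$ data, and either strict convexity with a non-empty compact set of saddle points or a linear program with a unique saddle point. Each $g_i$ is measured separately, and the case where only $L$ is measured is left open there.

Practical stability has since been obtained for other primal-dual schemes (Poveda and Li [2021], Chen et al. [2023]), for merely monotone games (Krilašević and Grammatico [2021]) and for programs with a unique KKT point (Williams et al. [2025]). These results presuppose a saddle point, an equilibrium or a KKT point. For smooth unconstrained costs, Abdelgalil and Poveda [2024] prove global practical stability under a Hessian bound, and Yilmaz et al. [2024] obtain exact convergence with vanishing dithers.

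Two works are closest to our design. Williams [2026] minimizes locally Lipschitz costs with rationally independent dithers, including triangle waves, whose average effect is the gradient of a smoothed cost. His result is semi-global and practical, and each matched demodulator uses the phases of all channels. Tatarenko and Kamgarpour [2020] combine random one-point gradient estimates with Tikhonov regularization to reach the least-norm equilibrium of a smooth monotone game on a compact set. We borrow both ideas. Our notion of solution for infeasible programs is known from model-based optimization (Chiche and Gilbert [2016]).

We propose a new deterministic feedback that needs only values of $L$. It applies whenever a saddle point exists or the solution set is non-empty and bounded. Thus it covers every problem in Dürr et al. [2013b], as well as nonsmooth, degenerate and infeasible ones, without any growth condition. The stability estimate is global, and vanishing gains give exact convergence. The main tool for the global estimate is that a convex-concave function which is bounded on a fine net is bounded between the points of the net.

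Section 2 collects preliminaries. Section 3 contains the feedback, the convergence theorems and an impossibility result. Section 4 returns to the two agents, and Section 5 concludes. The technical proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Notation

We write $N=n+m$, $z=(x,\lambda)$ and $Z=\mathbb R^n\times\mathbb R^m_+$. The projection onto $Z$ is $\Pi$, with components $\Pi_k$. The Euclidean norm is $|\cdot|$, and $(\cdot)_+$ is the componentwise positive part. Let

$$\Delta_L(z,z')=L(x,\lambda')-L(x',\lambda).$$

The set $S_L$ of saddle points consists of the $z'\in Z$ with $\Delta_L(z,z')\ge0$ for all $z\in Z$. It is closed and convex. If it is non-empty, $z^*=(x^*,\lambda^*)$ denotes its element of least norm. We also define

$$\mathcal X_0=\operatorname*{argmin}_{x\in\mathbb R^n}|g(x)_+|,\qquad \mathcal X^*=\operatorname*{argmin}_{x\in\mathcal X_0}f(x). \tag{3}$$

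If (1) is feasible, $\mathcal X^*$ is its solution set. Our assumptions on the problem are:

- **A1** $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex.
- **A2** $S_L$ is non-empty, or $\mathcal X^*$ is non-empty and bounded.

### 2.2 Extremum Seeking

There is one scalar loop for each coordinate $z_k$. To describe the measurements, fix a splitting

$$L=\sum_{j=1}^qL_j,\qquad L_j(z)=f_j(x)+\sum_{i\in\mathcal G_j}\lambda_ig_i(x), \tag{4}$$

where the $f_j$ are convex with sum $f$ and the sets $\mathcal G_j$ partition the constraints. Let $I_j\subseteq\{1,\dots,N\}$ contain all coordinates on which $L_j$ depends. Loop $k$ measures $y_j=L_j(z)$ whenever $k\in I_j$. For $q=1$, the only measured quantity is $L(z)$.

The dither of loop $k$ is the triangle wave

$$s_k(t)=2\operatorname{dist}(\omega_kt+\varphi_k,\mathbb Z)\in[0,1] \tag{5}$$

with an arbitrary phase $\varphi_k$. The frequencies are fixed and Diophantine:

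- **D1** There are $\kappa,\tau>0$ with $|\alpha^\top\omega|\ge\kappa|\alpha|^{-\tau}$ for all $\alpha\in\mathbb Z^N\setminus\{0\}$.

This holds for almost every $\omega$, so each loop may draw its frequency independently and uniformly from $[1,2]$. An explicit choice is $\omega_k=2^{k/N}$, with $\tau=N-1$. The following form of Weyl's theorem is standard (see Appendix A).

**Lemma 1.** Under D1 there is $C=C(N,\kappa,\tau)$ such that, for all $\ell$-Lipschitz $F:[0,1]^N\to\mathbb R$, all $t$ and all $T\ge1$,

$$\Big|\frac1T\int_t^{t+T}F(s(u))\,du-\int_{[0,1]^N}F\Big|\le C\ell\,T^{-1/(N+\tau+1)}. \tag{6}$$

### 2.3 Regularized Saddle Points

For $\epsilon>0$ define $z_\epsilon=(x_\epsilon,\lambda_\epsilon)$ by

$$x_\epsilon=\operatorname*{argmin}\Phi_\epsilon,\quad \Phi_\epsilon(x)=f(x)+\frac{|g(x)_+|^2}{2\epsilon}+\frac\epsilon2|x|^2,\quad \lambda_\epsilon=\frac{g(x_\epsilon)_+}{\epsilon}. \tag{7}$$

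The next lemma combines classical facts on Tikhonov regularization (Browder [1966]) and quadratic penalties (Bertsekas [1995]).

**Lemma 2.** Let A1 and A2 hold. Then

$$\Delta_L(z,z_\epsilon)+\epsilon z_\epsilon^\top(z-z_\epsilon)\ge0\quad\text{for all }z\in Z. \tag{8}$$

As $\epsilon\to0$, both $x_\epsilon$ and $\epsilon\lambda_\epsilon$ stay bounded and $\operatorname{dist}(x_\epsilon,\mathcal X^*)\to0$. If $S_L\ne\emptyset$, then $z_\epsilon\to z^*$ and $|f(x_\epsilon)-f(x^*)|+|g(x_\epsilon)_+|=O(\epsilon)$. Otherwise $|\lambda_\epsilon|\to\infty$.

**Proof.** At $x_\epsilon$, the functions $\Phi_\epsilon$ and $L(\cdot,\lambda_\epsilon)+\frac\epsilon2|\cdot|^2$ have the same directional derivatives. These are nonnegative, so convexity gives $L(x,\lambda_\epsilon)-L(z_\epsilon)+\epsilon x_\epsilon^\top(x-x_\epsilon)\ge0$. Adding $(\epsilon\lambda_\epsilon-g(x_\epsilon))^\top(\lambda-\lambda_\epsilon)\ge0$ yields (8). In particular, every limit point of $z_\epsilon$ as $\epsilon\to0$ lies in $S_L$.

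First, let $S_L\neq\emptyset$. Since $\Delta_L(z^*,z_\epsilon)\le0$, (8) gives $|z_\epsilon|\le|z^*|$. Hence $z_\epsilon\to z^*$, where $x^*\in\mathcal X^*$, and $|g(x_\epsilon)_+|\le\epsilon|z^*|$. The saddle point property and $\Phi_\epsilon(x_\epsilon)\le\Phi_\epsilon(x^*)$ give

$$-|\lambda^*|\,|g(x_\epsilon)_+|\le f(x_\epsilon)-f(x^*)\le\tfrac\epsilon2|x^*|^2.$$

Second, let $S_L=\emptyset$, so that $\mathcal X^*$ is non-empty and compact. Fix $\bar x\in\mathcal X^*$ and $\varrho>0$. For small $\epsilon$ we have $\Phi_\epsilon>\Phi_\epsilon(\bar x)$ on the compact set $\{\operatorname{dist}(\cdot,\mathcal X^*)=\varrho\}$. Otherwise a limit of violating points would lie in $\mathcal X_0$ and have cost at most $f(\bar x)$, so it would belong to $\mathcal X^*$. By convexity, $\operatorname{dist}(x_\epsilon,\mathcal X^*)<\varrho$. Thus $x_\epsilon$ and $\epsilon\lambda_\epsilon$ are bounded. As $z_\epsilon$ has no limit point, $|\lambda_\epsilon|\to\infty$. □

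## 3. MAIN RESULTS

### 3.1 Main Idea

Let $n=m=q=1$ and $z=\zeta+as(t)$, where $\zeta$ moves slowly. Then $z$ fills a small square uniformly. Each loop multiplies $L(z)$ by a positive pulse near the upper end of its own sweep and by a negative pulse near the lower end. On average, this compares the means of $L$ on two opposite sides of the square. It therefore approximates a partial derivative of the mean of $L$ over the square, which is again convex-concave. A damping term $\epsilon\zeta$ then steers $\zeta$ close to $z_\epsilon$, which exists even if $S_L$ is empty.

This argument fails far from the solution, where $L$ may be arbitrarily steep. We therefore let a large measurement pull the loops towards the origin. If large measurements are frequent, the pull dominates. If they are rare, we know only that $L$ is moderate along most of a curve, whereas averaging needs bounds off the curve. The following lemma, proved in Appendix B, supplies them.

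**Lemma 3.** There is $c=c(n,m)\in(0,1)$ with the following property. Let $F$ be convex in $x$ and concave in $\lambda$ on a closed ball $B\subset\mathbb R^N$ with center $z^\circ$ and radius $\varrho$, and let $M_0>0$. If every closed ball of radius $c\varrho$ in $B$ contains a point where $|F|\le M_0$, then $|F(z^\circ)|\le3M_0$.

The pull must be much weaker on the dual loops. Without multipliers, $\lambda_\epsilon$ is large, and a full-strength pull could move the state away from $z_\epsilon$.

### 3.2 Saddle Point Seeking with Constant and Vanishing Gains

The feedback has two parameters, $\epsilon\in(0,\frac12]$ and $\gamma\in(0,1]$. Put

$$a=\epsilon^4,\qquad\eta=\epsilon^9,\qquad M=\epsilon^{-3}. \tag{9}$$

Let $(\sigma_k,w_k)=(1,1)$ for $k\le n$ and $(\sigma_k,w_k)=(-1,\epsilon^3)$ for $k>n$. With the probability density $b(u)=6((u-1)(2-u))_+$, define

$$\mu(u)=\frac1\eta\Big(b\Big(\frac{1-u}\eta\Big)-b\Big(\frac u\eta\Big)\Big),\qquad \psi(y)=\min\Big\{1,\Big(\frac{|y|}M-1\Big)_+\Big\},$$

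and let $\operatorname{sat}$ be the projection onto $[-2M,2M]$. Loop $k$ is

$$z_k=\zeta_k+as_k, \tag{10a}$$

$$h_k=\frac{\sigma_k}{a}\,\mu(s_k)\sum_{j:\,k\in I_j}\operatorname{sat}(y_j), \tag{10b}$$

$$\dot\zeta_k=\Pi_k\big(\zeta_k-\gamma(h_k+\epsilon\zeta_k)\big)-\zeta_k-w_k\zeta_k\sum_{j:\,k\in I_j}\psi(y_j). \tag{10c}$$

Thus $z_k$ is a single integrator whose input $\dot\zeta_k+\frac{d}{dt}(as_k)$ depends only on $t$, $z_k$ and the measurements of loop $k$. A primal loop that cannot measure $x_k$ may integrate its own input instead, which only shifts the origin of $x$. Projections of this form are used by Chen et al. [2023]. The last term of (10c) is related to the resets of Chen and Zhu [1986] in stochastic approximation.

The right-hand side of (10c) is continuous, locally Lipschitz in $\zeta$ and of linear growth. Moreover, $\dot\zeta_k\ge0$ if $k>n$ and $\zeta_k=0$. Hence solutions with $\zeta(t_0)\in Z$ are unique, exist for all $t\ge t_0$, and satisfy $\zeta(t),z(t)\in Z$.

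Let $p=18(N+8)(N+\tau+1)$. The central estimate, proved in Appendix C, allows small perturbations of (10).

**Lemma 4.** Under A1, A2 and D1 there are $\epsilon_0,C>0$ such that the following holds for all $\epsilon\le\epsilon_0$, $\gamma\le\epsilon^p$ and all phases. Let $\zeta,z:[t_0,t_1]\to Z$ be continuously differentiable and continuous, respectively. Let $y_j=L_j(z)$, let $h$ be given by (10b), and let (10c) hold up to an additive error $e(t)\in\mathbb R^N$. If

$$|z-\zeta-as|\le\gamma^{1/2},\qquad|e|\le\gamma^{3/2}(1+|\zeta|), \tag{11}$$

then for all $t\in[t_0,t_1]$

$$|z(t)-z_\epsilon|\le2\exp\big(-\tfrac{\gamma\epsilon}4(t-t_0)\big)|z(t_0)-z_\epsilon|+C\epsilon. \tag{12}$$

**Theorem 1.** Consider (1) and (10) under A1, A2 and D1. There are $\epsilon_0,C>0$ and a function $\rho$ with $\rho(\epsilon)\to0$ as $\epsilon\to0$ such that, for all $\epsilon\le\epsilon_0$, $\gamma\le\epsilon^p$, $t_0\in\mathbb R$ and $\zeta(t_0)\in Z$, estimate (12) holds for all $t\ge t_0$ and

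$$\limsup_{t\to\infty}\operatorname{dist}(x(t),\mathcal X^*)\le\rho(\epsilon).$$

If $S_L\ne\emptyset$, then $z^*$ is globally practically uniformly exponentially stable, in the sense that

$$|z(t)-z^*|\le2\exp\big(-\tfrac{\gamma\epsilon}4(t-t_0)\big)|z(t_0)-z^*|+\rho(\epsilon),\quad t\ge t_0. \tag{13}$$

**Proof.** Apply Lemma 4 with $e=0$. Take $\rho(\epsilon)=C\epsilon+3|z_\epsilon-z^*|$ if $S_L\neq\emptyset$, and $\rho(\epsilon)=C\epsilon+\operatorname{dist}(x_\epsilon,\mathcal X^*)$ otherwise. By Lemma 2, $\rho(\epsilon)\to0$. □

In the time scale $\gamma t$, the number $1/\gamma$ plays the role of the large frequency in Dürr et al. [2013b]. Here one choice of parameters serves all initial conditions, including those on the boundary of $Z$. If there are several saddle points, (13) concerns the point $z^*$ rather than the whole set $S_L$.

To remove the residual error, we let the parameters vanish along a schedule:

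- **D2** $\epsilon(\cdot):[1,\infty)\to(0,\frac12]$ is $C^1$ and tends to zero, $|\dot\epsilon(t)|\le\epsilon(t)/t$, and $\epsilon(t)^p\ge t^{-1/4}$ for all large $t$.

The choice $\epsilon(t)=1/(2+\log t)$ satisfies D2 for every problem and every dimension. If $N$ and $\tau$ are known, one may take $\epsilon(t)=\frac12t^{-1/(5p)}$. The clocks of the loops may have arbitrary offsets.

**Theorem 2.** Consider (1) and (10) under A1, A2, D1 and D2. At time $t\ge0$, let loop $k$ use the parameters $\epsilon(t+d_k)$ and $\gamma=(t+d_k)^{-1/4}$, with arbitrary constants $d_k\ge1$. Then every solution with $\zeta(0)\in Z$ satisfies

$$|z(t)-z_{\epsilon(t)}|=O(\epsilon(t)),\qquad\operatorname{dist}(x(t),\mathcal X^*)\to0.$$

If $S_L\ne\emptyset$, then $z(t)\to z^*$ and $|f(x(t))-f(x^*)|+|g(x(t))_+|=O(\epsilon(t))$. If $S_L=\emptyset$, then $|\lambda(t)|\to\infty$.

**Proof.** There are three steps.

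First, (10c) shows that $|\zeta_k|$ grows at a rate of at most $\gamma|h_k|\le C\gamma\epsilon^{-16}$, evaluated at the parameters of loop $k$. This is bounded by D2, so $|z(t)|=O(t)$.

Second, fix a large $t$ and put $\epsilon=\epsilon(t)$ and $\gamma=t^{-1/4}$. On $[t-\sqrt t,t]$, the parameters of each loop differ from these values by a relative amount $O(t^{-1/2})=O(\gamma^2)$. The same holds for $a$, $\eta$, $M$ and $w_k$. Uniformly in their arguments, $\psi$, $\operatorname{sat}$ and $\mu$ therefore change by $O(\gamma^2)$, $O(\gamma^2M)$ and $O(\gamma^2/\eta)$, respectively. Since $\Pi$ is nonexpansive, the solution satisfies (10c) for the frozen parameters with an error

$$|e|\le C\gamma^3(\epsilon^{-16}+|\zeta|)+C\gamma^2|\zeta|.$$

Also $|z-\zeta-as|\le C\gamma^2$. Hence (11) holds for large $t$.

Third, $\gamma\epsilon\sqrt t\ge t^{1/8}$ and $|z_\epsilon|\le C/\epsilon=O(t)$. Lemma 4 on $[t-\sqrt t,t]$ gives

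$$|z(t)-z_{\epsilon(t)}|\le O(t)\exp(-t^{1/8}/4)+C\epsilon(t)=O(\epsilon(t)).$$

The remaining claims follow from Lemma 2 and the local Lipschitz continuity of $f$ and $g$. □

### 3.3 The Role of Assumption A2

Assumption A2 cannot be replaced by solvability, even for smooth problems and feedbacks that measure derivatives. For $\beta\in\{0,1\}^{\mathbb N}$, consider the convex $C^2$ program

$$\min_{x\in\mathbb R^2}x_1^2\quad\text{s.t. }g_\beta(x)=\sum_{j\ge1}\beta_j2^{-j}\big(1-x_1-x_2/j\big)_+^3\le0. \tag{14}$$

**Theorem 3.** Each program (14) has a non-empty solution set $\mathcal X_\beta^*$. Suppose that a trajectory $x(t;\beta)$, $t\ge0$, is assigned to each $\beta$, and that for each fixed $t$ it depends continuously on $g_\beta$ with respect to $C^2$ convergence on compact sets. Then $\operatorname{dist}(x(t;\beta),\mathcal X^*_\beta)\not\to0$ for some $\beta$.

**Proof.** A point is feasible exactly when $x_1+x_2/j\ge1$ for all $j$ with $\beta_j=1$. If there are finitely many such $j$, then $(0,x_2)$ is feasible for large $x_2$. So solutions exist and all have $x_1=0$. If there are infinitely many, feasibility forces $x_1\ge1$, and $(1,0)$ is feasible. So solutions exist and all have $x_1=1$.

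The series in (14) and its first two derivatives converge uniformly in $\beta$ and on compact sets. Hence $\beta\mapsto x_1(t;\beta)$ is continuous on the compact metric space $\{0,1\}^{\mathbb N}$. If the claim failed, these functions would converge pointwise along $t=1,2,\dots$ to the indicator of the sequences with infinitely many ones. This set and its complement are dense, so the indicator is nowhere continuous. But by Baire's theorem, a pointwise limit of a sequence of continuous real functions on a compact metric space has a point of continuity. □

The continuity hypothesis holds for any closed loop with a fixed initial state and unique, forward complete solutions whose right-hand side is continuous in time, state and the measured values or derivatives up to order two.

## 4. DISTRIBUTED OPTIMIZATION EXAMPLE

Two agents at $X_1,X_2\in\mathbb R^2$ have to link the base stations $X_A=[-3,0]^\top$ and $X_B=[3,0]^\top$ while staying close to $X_C=[0,1]^\top$:

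$$\begin{aligned}&\min\ |X_1-X_C|+|X_2-X_C|\\&\text{s.t. }|X_1-X_A|\le2,\quad|X_2-X_B|\le2,\quad|X_1-X_2|\le d.\end{aligned} \tag{15}$$

We use the splitting

$$\begin{aligned}L_1&=|X_1-X_C|+\lambda_1(|X_1-X_A|-2),\\L_2&=|X_2-X_C|+\lambda_2(|X_2-X_B|-2),\\L_3&=\lambda_3(|X_1-X_2|-d).\end{aligned}$$

Agent $i$ needs only $L_i$ and $L_3$, and only $\lambda_3$ is shared. There are three cases.

For $d>2$, the feasible set is compact and Slater's condition holds, so $S_L\ne\emptyset$.

For $d=2$, the only feasible configuration is $X_2=-X_1=[1,0]^\top$. The constraint gradients there are horizontal, while the gradient of the cost is not. Hence $S_L=\emptyset$.

For $0\le d<2$, the triangle inequality gives $g_1+g_2+g_3\ge2-d$, so (15) is infeasible. The multiplier dynamics $\dot\lambda_i=\lambda_ig_i$ of Dürr et al. [2013b] would make $\lambda_1\lambda_2\lambda_3$ grow at least exponentially. The violation $|g_+|$ is least exactly when every $g_i$ equals $(2-d)/3$. Thus $\mathcal X^*$ is the single configuration $X_2=-X_1=[(1+d)/3,0]^\top$.

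Assumption A2 holds in each case. By Theorem 2, the same feedback steers the agents to $\mathcal X^*$ from all initial positions and for every $d\ge0$.

## 5. SUMMARY AND OUTLOOK

Values of the Lagrangian suffice for global saddle point seeking in every convex program that has a saddle point or a non-empty bounded set $\mathcal X^*$. Constant gains give a uniform exponential estimate up to a small residual, and vanishing gains give exact convergence. Solvability alone is not enough for feedbacks that depend continuously on the data.

The exponents in (9) and $p$ were chosen to keep the proof short and are far too conservative for tuning. The guaranteed convergence is slow, and the constraints are not enforced during the transient. Sharper rates and agents with nonholonomic dynamics are natural next questions.

## Appendix A. PROOF OF LEMMA 1

We may assume $\int F=0$. The function $\theta\mapsto F\big((2\operatorname{dist}(\theta_k,\mathbb Z))_k\big)$ is $\mathbb Z^N$-periodic and $2\ell$-Lipschitz, and it has mean zero. Its Fourier coefficients are therefore at most $C\ell$ in modulus.

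Convolve it with a fixed smooth mollifier scaled to radius $\varrho\le1$. This changes the function by at most $2\ell\varrho$ and multiplies the coefficient of index $\alpha$ by a factor of modulus at most $C(1+\varrho|\alpha|)^{-N-\tau-1}$. By D1, the time average of the mode $\alpha\ne0$ has modulus at most $|\alpha|^\tau/(\kappa T)$. Summation bounds the left side of (6) by $2\ell\varrho+C\ell\varrho^{-N-\tau}/T$. Now take $\varrho=T^{-1/(N+\tau+1)}$. □

## Appendix B. PROOF OF LEMMA 3

Normalize $z^\circ=0$, $\varrho=2$ and $M_0=1$, and let $d=2c\le\frac18$. It suffices to exclude $F(0,0)>3$, since the lower bound follows by considering $-F$ and exchanging $x$ and $\lambda$.

Suppose $F(0,0)>3$. Separating $0$ from the convex set $\{|x|\le1:F(x,0)\le3\}$ gives a unit vector $u$ such that $F(x,0)>3$ whenever $|x|\le1$ and $u^\top x>0$. Let $A\subset\mathbb R^n$ be the ball of radius $\frac18$ around $u/2$. Apply the hypothesis to the balls of radius $d$ centered in $A\times\{0\}$. We obtain a set $Y\subset\{|x-u/2|\le\frac14\}$ whose closed $d$-neighborhood covers $A$, and for each $x\in Y$ a point $\lambda(x)$ with $|\lambda(x)|\le d$ and $|F(x,\lambda(x))|\le1$.

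By concavity,

$$F(x,2\lambda(x))\le2F(x,\lambda(x))-F(x,0)<-1,\qquad x\in Y.$$

Separating $2\lambda(x)$ from the convex set $\{|\lambda|\le1:F(x,\lambda)\ge-1\}$ gives a unit vector $\nu(x)$ such that $F(x,\lambda)<-1$ whenever $|\lambda|\le1$ and $\nu(x)^\top\lambda>\frac14$.

Fix a $\frac12$-net $\nu_1,\dots,\nu_H$ of the unit sphere of $\mathbb R^m$. Let $Y_i=\{x\in Y:|\nu(x)-\nu_i|\le\frac12\}$, and let $B_i$ be the closed ball of radius $\frac18$ around $\nu_i/2$. For $x\in Y_i$ and $\lambda\in B_i$ we have $\nu(x)^\top\lambda\ge\frac7{16}-\frac18>\frac14$. Convexity in $x$ then yields

$$F<-1\quad\text{on }\operatorname{conv}(Y_i)\times B_i.$$

By the hypothesis, no $\operatorname{conv}(Y_i)$ can contain a closed ball of radius $d$.

John's theorem (John [1948]) states that a convex body in $\mathbb R^n$ contains an ellipsoid whose dilation by $n$ about its center contains the body. Hence each $\operatorname{conv}(Y_i)$ lies in a slab of width $2nd$. Consequently, $A$ is covered by $H$ slabs of width $(2n+2)d$. Comparing volumes gives a contradiction if $d$ is small in terms of $n$ and $m$. □

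## Appendix C. PROOF OF LEMMA 4

Constants $C$ depend only on the problem, the splitting, $\kappa$ and $\tau$. We decrease $\epsilon_0$ whenever necessary. By Lemma 2 there is $R$ with $|x_\epsilon|\le R$ and $|\lambda_\epsilon|\le R/\epsilon$. By (10b) and (11), $|h|\le C\epsilon^{-16}$ and $|z-\zeta|\le\epsilon$. Write

$$r=|\zeta-z_\epsilon|,\quad V=\tfrac12r^2,\quad P=(\zeta-z_\epsilon)^\top(h+\epsilon z_\epsilon),\quad\Psi=\sum_j\psi(y_j).$$

**The smoothed vector field.** Let $\chi(u)=-\int_0^u\mu$. This $C^1$ function takes values in $[0,1]$, equals one on $[2\eta,1-2\eta]$ and vanishes outside $[\eta,1-\eta]$. Put

$$K(s)=\prod_l\chi(s_l),\quad K_k(s)=\prod_{l\ne k}\chi(s_l),\quad\tilde L(\zeta)=\int K(s)L(\zeta+as)\,ds,$$

where all integrals in $s$ are over $[0,1]^N$. The function $\tilde L$ is $C^1$ and convex-concave on $Z$. Differentiating the kernel gives

$$G_k(\zeta):=\sigma_k\partial_k\tilde L(\zeta)=\frac{\sigma_k}a\int\mu(s_k)K_k(s)L(\zeta+as)\,ds. \tag{C.1}$$

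For $\zeta,\zeta'\in Z$ we have $G(\zeta)^\top(\zeta-\zeta')\ge\Delta_{\tilde L}(\zeta,\zeta')$. In particular, $G$ is monotone on $Z$.

Within distance 2 of $z_\epsilon$, both $|L|$ and the Lipschitz constant of $L$ are at most $C/\epsilon$. Since $1-\int K\le4N\eta$, we get $|\tilde L-L|\le C(a+\eta)/\epsilon\le C\epsilon^3$ within distance 1. Together with (8), this proves

$$(G(\zeta)+\epsilon z_\epsilon)^\top(\zeta-z_\epsilon)\ge-C\epsilon^3(1+r),\qquad\zeta\in Z, \tag{C.2}$$

for $r\le1$. For $r>1$, monotonicity shows that the left side is at least $r$ times its value at $z_\epsilon+(\zeta-z_\epsilon)/r\in Z$. Thus (C.2) holds on all of $Z$.

**Large measurements.** Fix $j$, and let $\xi$ and $\nu$ be the primal and dual parts of $(\zeta_k)_{k\in I_j}$. Then

$$\sum_{k\in I_j}w_k\zeta_k(\zeta_k-z_{\epsilon,k})\ge|\xi|(|\xi|-R)+\epsilon^3|\nu|\big(|\nu|-R/\epsilon\big). \tag{C.3}$$

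The two terms on the right are at least $-R^2/4$ and $-\epsilon R^2/4$, respectively. If $|\xi|\le R+2$ and $|\nu|\le\epsilon^{-2}$, then (4) gives $|y_j|\le C\epsilon^{-2}\le M$. So if $\psi(y_j)>0$, either $|\xi|>R+2$ and the first term is at least 4, or $|\nu|>\epsilon^{-2}$ and the second is at least $1/(2\epsilon)$. In both cases the right side of (C.3) is at least 1.

**A differential inequality.** Let $v=-\gamma(h+\epsilon\zeta)$ and $\hat v=\Pi(\zeta+v)-\zeta$. Then $|\hat v|\le|v|$. The projection inequality $(\zeta+\hat v-z_\epsilon)^\top(\hat v-v)\le0$ gives

$$(\zeta-z_\epsilon)^\top\hat v\le(\zeta-z_\epsilon)^\top v+\tfrac14|v|^2=-\gamma\epsilon r^2-\gamma P+\tfrac14|v|^2.$$

We have $|v|^2\le C\gamma^2(\epsilon^{-32}+r^2)$ and $r|e|\le C\gamma^{3/2}(\epsilon^{-2}+r^2)$. With (C.3) and $\gamma\le\epsilon^p$, it follows that

$$\dot V\le-\tfrac34\gamma\epsilon r^2-\gamma P-\Psi+\gamma\epsilon^3. \tag{C.4}$$

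Since $|P|\le C\epsilon^{-16}r$, this implies $\dot V\le-\gamma\epsilon V$ whenever $r\ge\epsilon^{-18}$. Hence $V$ decays at rate $\gamma\epsilon$ until the set $\{r\le\epsilon^{-18}\}$ is reached, and this set is never left. Inside it,

$$|P|\le\epsilon^{-35},\qquad\dot V\le2\gamma\epsilon^{-35}. \tag{C.5}$$

**Averaging over one window.** Let $T=\gamma^{-1/2}$ and $\delta=\epsilon^{9N+18}\le\epsilon^{36}$. By the choice of $p$, we have $\gamma^{1/2}\le\epsilon^{54}\delta$, and the right side of (6) is at most $\ell\delta$. Consider a window $J=[t,t+T]\subseteq[t_0,t_1]$ on which $r\le\epsilon^{-18}$, and write $\langle\cdot\rangle$ for the average over $J$. We claim that

$$\langle\gamma P+\Psi\rangle\ge-\tfrac14\gamma\epsilon\langle r^2\rangle-C\gamma\epsilon^3. \tag{C.6}$$

If $\langle\Psi\rangle\ge\gamma\epsilon^{-35}$, this follows from (C.5). So assume $\langle\Psi\rangle<\gamma\epsilon^{-35}$, and put $\bar\zeta=\zeta(t)$.

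First, the state is almost constant. From $|\dot\zeta|\le|v|+\Psi|\zeta|+|e|$, it moves by at most $C\gamma^{1/2}\epsilon^{-53}$ on $J$. Thus

$$|\zeta-\bar\zeta|\le\delta,\qquad|z-\bar\zeta-as|\le\delta\quad\text{on }J. \tag{C.7}$$

Let $E\subseteq J$ be the set of times at which some $|y_j|\ge2M$. Since $\Psi\ge1$ on $E$, its measure is at most $\delta T$.

Second, we bound the $L_j$ off the trajectory. Let $c_1=c/8$, with $c$ from Lemma 3. For a ball of radius $c_1\eta$ in $[0,1]^N$ with center $s^\circ$, apply Lemma 1 to $(c_1\eta-|s-s^\circ|)_+$. The time average is at least $\eta^{N+1}/C-\delta>\delta$, while $E$ contributes at most $\delta$. So $s$ visits this ball at a time outside $E$.

By (C.7) and $\delta\le c_1a\eta$, every ball of radius $2c_1a\eta$ in the cube $\bar\zeta+a[0,1]^N\subset Z$ therefore contains a point where all $|L_j|\le2M$. Lemma 3 with $\varrho=a\eta/4$ yields

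$$|L_j|\le6M\quad\text{on }\bar\zeta+a[\tfrac\eta4,1-\tfrac\eta4]^N.$$

Each $L_j$ is convex in every single coordinate. Hence it has Lipschitz constant at most $CM/(a\eta)=C\epsilon^{-16}$ on $Q=\bar\zeta+a[\frac\eta2,1-\frac\eta2]^N$.

Third, we compute $\langle h_k\rangle$ from the decomposition $h_k=(1-K_k(s))h_k+K_k(s)h_k$. The function $|\mu(s_k)|(1-K_k(s))$ has integral at most $8N\eta$ and Lipschitz constant at most $C\eta^{-2}$. Lemma 1 gives

$$|\langle(1-K_k)h_k\rangle|\le C\frac Ma\big(\eta+\eta^{-2}\delta\big)\le C\epsilon^2.$$

The term $K_kh_k$ vanishes unless $s\in[\eta,1-\eta]^N$, and then both $z$ and $\bar\zeta+as$ lie in $Q$. At such times, $|\operatorname{sat}(y_j)-L_j(\bar\zeta+as)|$ is at most $C\epsilon^{-16}\delta$ outside $E$ and at most $8M$ on $E$. Up to an error $C\epsilon^{-29}\delta$, the average $\langle K_kh_k\rangle$ is thus the time average of

$$\frac{\sigma_k}a\,\mu(s_k)K_k(s)\sum_{j:\,k\in I_j}L_j(\bar\zeta+as).$$

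This function of $s$ has Lipschitz constant at most $C\epsilon^{-25}$ on $[0,1]^N$. Its integral is $G_k(\bar\zeta)$ by (C.1), because $\int_0^1\mu=0$ and the omitted terms $L_j$ do not depend on $z_k$. Lemma 1 now gives

$$|\langle h\rangle-G(\bar\zeta)|\le C\epsilon^2.$$

Combining this with (C.2), (C.7) and Young's inequality, we obtain

$$\langle P\rangle\ge-C\epsilon^2r(t)-C\epsilon^3\ge-\tfrac18\epsilon r(t)^2-C\epsilon^3.$$

Since $r(t)^2\le2\langle r^2\rangle+2\delta^2$ and $\Psi\ge0$, this proves (C.6).

**Iteration.** Let $\vartheta=\gamma\epsilon T\le1$. Integrating (C.4) over $J$ and using (C.6) gives

$$V(t+T)-V(t)\le-\vartheta\langle V\rangle+C\vartheta\epsilon^2.$$

By (C.5), $V$ increases by at most $\epsilon^2$ over any interval of length at most $T$. In particular $\langle V\rangle\ge V(t+T)-\epsilon^2$, and so

$$(1+\vartheta)V(t+T)\le V(t)+C\vartheta\epsilon^2.$$

We iterate from the first time at which $r\le\epsilon^{-18}$, using $(1+\vartheta)^{-1}\le\exp(-\vartheta/2)$. An incomplete last window adds at most $\epsilon^2$. Together with the decay before that first time, this yields

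$$V(t)\le2\exp\big(-\tfrac{\gamma\epsilon}2(t-t_0)\big)V(t_0)+C\epsilon^2,\qquad t\in[t_0,t_1].$$

Taking square roots and using $|z-\zeta|\le\epsilon$ proves (12). □
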